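\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\s}{\bm{s}}
\newcommand{\one}{\bm{1}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\codim}{\operatorname{codim}}

\title{On the Identifiability of Multi-Lag Regime-Switching Models\\ without Analyticity}
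\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov Switching Models (MSMs) with nonlinear Gaussian transitions are known to be identifiable when the transition means and covariances are analytic. We remove this assumption. For arbitrary switching and merely measurable means and covariances, we characterise when two MSMs have the same distribution, and we replace analyticity by a necessary and sufficient condition. When the regimes follow a Markov chain with a nonsingular transition matrix, no regularity is needed at all. The number of regimes, their transitions and the chain are identifiable as soon as any two regimes differ on a set of positive measure. This covers ReLU networks, discontinuous dynamics and regimes that coincide on large regions. We also determine how many consecutive observations are necessary and sufficient. With $K$ regimes and $M$ lags the number is of order $M\log K+K\min\{1,M/\log K\}$, and for a fixed lag it is $(2+o(1))MK/\log_2K$. The guarantees extend to Switching Dynamical Systems (SDSs) and to their regime-dependent causal graphs.
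\end{abstract}

\section{Introduction}

A latent variable model can be interpreted only to the extent that the distribution of the data determines it. For regime-switching time series \citep{hamilton1989}, the objects to be determined are the number of regimes, the dynamics within each regime, and the law of the switches.

\citet{br2026a} prove that all three are identifiable in Markov Switching Models (MSMs) with Gaussian transitions and any finite lag. Their theorem has two assumptions: (m1) different regimes have different transition distributions, and (m2) the transition means and covariances are analytic functions of the past. The first is unavoidable. The second excludes ReLU networks and threshold effects. It also excludes any two regimes that agree on an open set, such as regimes that differ only in their response to large shocks. In an ablation, those authors observe that overlapping regimes are still recovered well, and they suggest that overlaps do not destroy identifiability.

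This paper shows what remains true when (m2) is dropped. First, for an arbitrary law of the switches, we describe exactly what the data reveal (Theorem~\ref{thm:equiv}). This gives a necessary and sufficient replacement for (m2), of which the analytic theorem is a special case (Corollary~\ref{cor:exact}). Second, if the regimes form a Markov chain with a nonsingular transition matrix, then (m1) is the only assumption needed on the transitions (Theorem~\ref{thm:main}). This is our main result, and it confirms the suggestion above for the MSMs of the ablation. Third, we determine the required sequence length up to an absolute constant factor for all $K$ and $M$. We obtain the leading constant as well when $M=o(\log K)$ or $M\ge\log_2K$ (Theorem~\ref{thm:length}).

Section~\ref{sec:related} places these results among earlier ones, and Section~\ref{sec:background} fixes the model and the two external results that we use. Section~\ref{sec:theory} states the theorems with proof sketches and derives consequences for Switching Dynamical Systems (SDSs) and causal graphs. Complete proofs are in the appendices.

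\paragraph{Why removing analyticity matters.} At a given history, the next observation follows a Gaussian mixture whose components form an unordered set. One must decide which component at one history belongs to the same regime as which component at another. Under (m2), analytic continuation makes this decision, so the answer rests on the choice of function class. In our main theorem the decision is made by the temporal dependence in the data, and it holds against every measurable alternative.

\section{Related Work}\label{sec:related}

The closest work is \citet{br2026a}, which extends the first-order theory of \citet{br2024} to several lags. Both papers prove that the densities of all regime paths are linearly independent and then apply \citet{ys1968}. The most general multi-lag Gaussian result in \citet{br2026a} asks for continuous moments, and for any two members of the function class to differ at almost every history. \citet{hulsman2026} add instantaneous effects and exponential-family noise. They admit piecewise analytic maps, again under a condition that separates any two members of the class at almost every history. \citet{br2026b} let the switches depend on the past states and keep analytic Gaussian transitions. Separation almost everywhere fails for the class of all ReLU networks, and for any model with overlapping regimes.

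Another line of work relies on rank conditions. For hidden Markov models see \citet{allman2009} and \citet{gassiat2016}. \citet{ahl2016} show that an ergodic nonsingular transition matrix and distinct emissions identify a stationary $K$-state model from $2K+1$ observations. Theorem~\ref{thm:main} can be viewed as an autoregressive counterpart of their result. First-order autoregressions with latent regimes are treated by \citet{hu2012}, \citet{fermin2017} and \citet{higgins2025}, under rank or linear independence conditions on the conditional distributions of the observations. For independent data, mixtures of regression curves are usually identified through smoothness and transversal crossings \citep{huang2013}.

\paragraph{Positioning.} The results below differ from this literature in three ways.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{No regularity or separation.} The transitions are only measurable, and their densities may be linearly dependent. There need not be any history at which all regimes differ.
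\item \textbf{An exact condition.} For arbitrary switching our condition is necessary as well as sufficient.
\item \textbf{Optimal sequence length.} We prove matching upper and lower bounds. For a fixed lag the length is sublinear in the number of regimes, without any genericity assumption.
\end{itemize}

\section{Background}\label{sec:background}

We write $[K]=\{1,\dots,K\}$, and $\one$ for the all-ones vector. Unless stated otherwise, measure and ``almost everywhere'' (a.e.) refer to Lebesgue measure.

\subsection{Finite Mixture Models}

Let $\Theta$ be the set of pairs $\vartheta=(\bm\mu,\bm\Sigma)$ with $\bm\mu\in\R^m$ and $\bm\Sigma\succ0$, and let $\N(\cdot\mid\vartheta)$ be the Gaussian density. Distinct Gaussian densities are linearly independent \citep{ys1968}, and a nonzero analytic function vanishes only on a null set \citep{mityagin2015}. Together these facts give the following statement, in any dimension.

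\begin{proposition}\label{prop:gauss}
Finitely many distinct Gaussian densities are linearly independent on every set of positive measure.
\end{proposition}

\subsection{Identifiable Latent Variable Models}

Piecewise affine maps are understood to have finitely many pieces. The next result is used only for SDSs.

\begin{proposition}[{\citealp[Theorem 3.2]{kivva2022}}]\label{prop:kivva}
Let $\mu,\tilde\mu$ be finite Gaussian mixtures on $\R^m$, and let $f,\tilde f:\R^m\to\R^n$ be continuous, injective and piecewise affine. If $f_\#\mu=\tilde f_\#\tilde\mu$, then $f=\tilde f\circ a$ for an invertible affine map $a$ of $\R^m$.
\end{proposition}

\subsection{Markov Switching Models}\label{sec:model}

Fix a lag $M\ge1$ and a length $T>M$, and put $N=T-M$. For $\z=\z_{1:T}\in(\R^m)^T$, write $\y=\z_{1:M}$ for the initial segment and $\h_t=\z_{t-M:t-1}$ for the history at time $t$. A \emph{mechanism} is a Borel map $\theta=(\bm m,\bm\Sigma):\R^{mM}\to\Theta$.

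An MSM with $K$ regimes consists of mechanisms $\theta_1,\dots,\theta_K$, a probability measure $\nu$ on $\R^{mM}$, and a distribution $c(\s\mid\y)$ on paths $\s=(s_{M+1},\dots,s_T)\in[K]^N$ that is Borel in $\y$. The initial segment has law $\nu$, and
\begin{equation}\label{eq:msm}
p(\z_{M+1:T}\mid\y)=\sum_{\s}c(\s\mid\y)\prod_{t=M+1}^T\N\big(\z_t\mid\theta_{s_t}(\h_t)\big).
\end{equation}
As in \citet{br2026a}, the name MSM places no restriction on $c$. We call the MSM \emph{homogeneous} if $c(\s\mid\y)=\pi_{s_{M+1}}(\y)\prod_{t=M+2}^TQ_{s_{t-1}s_t}$ for a stochastic matrix $Q$ and probability vectors $\pi(\y)$.

\citet{br2026a} consider the case of a Gaussian mixture start. Given a class $\B$ of mechanisms, their family $\mathcal M^T(\B)$ consists of the densities
\begin{equation}\label{eq:family}
\sum_{a\in\A_0}\ \sum_{\s\in\B_0^N}c(a,\s)\,p_a(\y)\prod_{t=M+1}^T\N\big(\z_t\mid\theta_{s_t}(\h_t)\big),
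\end{equation}
where $\A_0$ is a finite set of Gaussians $p_a$ on $\R^{mM}$, $\B_0\subset\B$ is finite, and the weights are positive and sum to one. The family is \emph{identifiable} if the density determines $(\A_0,\B_0,c)$. Their main theorem establishes this under two assumptions.
\begin{enumerate}[leftmargin=3em,itemsep=1pt]
\item[(m1)] Any two of the mechanisms differ on a set of positive measure.
\item[(m2)] Every mechanism is analytic.
\end{enumerate}

\section{Identifiability Analysis}\label{sec:theory}

\subsection{Markov Switching Models with Arbitrary Switching}

Hold a trajectory $\z$ fixed, draw a regime path from $c(\cdot\mid\y)$, and record the means and covariances that the path prescribes along $\z$. The record has the finitely supported law
\begin{equation}\label{eq:gamma}
\Gamma_{\z}:=\sum_{\s}c(\s\mid\y)\,\delta_{(\theta_{s_{M+1}}(\h_{M+1}),\,\dots,\,\theta_{s_T}(\h_T))}\qquad\text{on }\Theta^N.
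\end{equation}
Together with $\nu$, these laws are exactly what the data reveal.

\begin{theorem}[Observational equivalence]\label{thm:equiv}
Two MSMs with lag $M$, with any numbers of regimes, give $\z_{1:T}$ the same distribution if and only if $\nu=\tilde\nu$ and $\Gamma_{\z}=\tilde\Gamma_{\z}$ for $\nu$-a.e.\ $\y$ and a.e.\ $\z_{M+1:T}$.
\end{theorem}

\emph{Proof sketch:} Pool the mechanisms of both models, and split the space of trajectories into finitely many cells according to which mechanisms coincide at each time. On a cell of positive measure, Fubini's theorem and Proposition~\ref{prop:gauss} remove one time step after another. Appendix~\ref{app:equiv} gives the details.

For a finite list of mechanisms and a history $\h$, let $P(\h)$ be the partition of the list according to the value taken at $\h$. A sequence of partitions $(P_t)_{M<t\le T}$ is \emph{realised} if the set of $\z$ with $P(\h_t)=P_t$ for all $t$ has positive measure. A \emph{visible box} is a product $B_{M+1}\times\dots\times B_T$ of blocks $B_t\in P_t$ of a realised sequence.

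\begin{corollary}[The exact replacement for analyticity]\label{cor:exact}
Let $\B$ satisfy (m1). Then $\mathcal M^T(\B)$ is identifiable if and only if the following holds.
\begin{enumerate}[leftmargin=3.5em]
\item[(m2$^\circ$)] For every finite nonempty $\B_0\subset\B$, the indicators of its visible boxes span all real functions on $\B_0^N$.
\end{enumerate}
\end{corollary}

Condition (m2$^\circ$) holds if, for each $\B_0$, the members of $\B_0$ take distinct values at every step of some positive-measure set of trajectories, since every single path is then a visible box. Under (m1) and (m2), almost every trajectory has this property. Hence the corollary contains the theorem of \citet{br2026a}. It also shows that overlaps are a real obstruction when the switching is unrestricted.

\begin{example}\label{ex:overlap}
Take $m=1$, $M=2$, unit variances, and two regimes with means $0$ and $\max\{0,\min\{z_{t-1},-z_{t-2}\}\}$. The means differ on an open quadrant, but never at two consecutive times. For $T\ge4$ the function $(-1)^{s_3+s_4}$ is orthogonal to every visible box, so the family is not identifiable.
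\end{example}

\subsection{Identifiable Markov Switching Models without Regularity}

We now turn to homogeneous MSMs, the models that are usually fitted in practice.

\begin{definition}\label{def:nondeg}
A homogeneous MSM is \emph{nondegenerate} if its mechanisms satisfy (m1) and
\begin{enumerate}[leftmargin=3em,itemsep=1pt]
\item[(q1)] $Q$ is nonsingular;
\item[(q2)] $\pi_k(\y)>0$ for all $k$ and $\y$.
\end{enumerate}
Two homogeneous MSMs are \emph{equal up to permutation} if $K=\tilde K$, $\nu=\tilde\nu$ and, after one relabelling of the regimes, $Q=\tilde Q$, $\pi=\tilde\pi$ $\nu$-a.e., and $\theta_k=\tilde\theta_k$ a.e.\ for every $k$.
\end{definition}

Assumption (q1) holds whenever all $Q_{kk}>1/2$, and whenever the chain is a regularly sampled continuous-time chain. We do not assume irreducibility or stationarity.

For integers $j\ge0$ let $\varphi(j)=j-\lceil\log_2(j+1)\rceil$, and let $\rho(K)$ be the number of iterations of $\varphi$ needed to bring $K-1$ to $0$. Then $\rho(2)=\rho(3)=1$, and $\rho(K)\le(1+o(1))K/\log_2K$ (Appendix~\ref{app:asymptotics}). Define
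\begin{equation}\label{eq:T0}
T_0(K,M):=2M+2+2\min\big\{M\rho(K),\ M\lfloor\log_2K\rfloor+K-2\big\}.
\end{equation}

\begin{theorem}[Identifiability of measurable MSMs]\label{thm:main}
Let $K\ge2$ and $T\ge T_0(K,M)$. Consider a nondegenerate MSM with $K$ regimes and any homogeneous MSM with at most $K$ regimes, both with lag $M$. If they give $\z_{1:T}$ the same distribution, they are equal up to permutation.

In particular, the distribution of $\z_{1:T}$ identifies every model in the class of nondegenerate MSMs with at most $K$ regimes, including its number of regimes.
\end{theorem}

\emph{Proof sketch:} The full proof is in Appendix~\ref{app:main}. It has four steps.
\begin{enumerate}[leftmargin=1.75em,itemsep=1pt]
\item Histories at times at least $M$ apart can be chosen freely. By Theorem~\ref{thm:equiv}, each choice $\h$ acts as a test that reveals which block of $P(\h)$ contains the current regime.
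\item A sequence of tests gives a vector of probabilities indexed by the starting regime. If these vectors span a space of codimension $j$, one further test adds at least $\log_2(j+1)$ dimensions (Lemma~\ref{lem:growth}). This gives the term $M\rho(K)$ in Eq.~\eqref{eq:T0}.
\item Alternatively, one can wait between tests. Each step of waiting adds a dimension until the space is invariant under $Q$. By (q1) the motion of the chain can then be undone, and about $\log_2K$ tests suffice. This gives the other term (Lemma~\ref{lem:span}).
\item Once past and future tests both span $\R^K$, the two models differ by a change of basis. By (m1) it is a permutation.
\end{enumerate}

\begin{remark}\label{rem:scope}
The theorem has the following scope.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{Overlaps.} The MSMs in the \textsc{Overlap} ablation of \citet{br2026a} have $K=3$, $M\le5$, $Q_{kk}=0.9$ and $T=100$. Since $T_0(3,M)=4M+2$, they are identifiable.
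\item \textbf{Unknown lag.} A nondegenerate MSM with lag $M'<M$ is also one with lag $M$. Indeed, given $\z_{1:M}$ the later regimes form a chain with matrix $Q$, and (q2) persists because Gaussian densities are positive and $Q$ has no zero column. So $M$ may be any upper bound on the lag.
\item \textbf{Other noise.} Gaussianity enters Theorems~\ref{thm:equiv} and~\ref{thm:main} only through Proposition~\ref{prop:gauss}. Both hold for any measurably parametrised family of analytic densities on $\R^m$ whose finite mixtures are identifiable.
\end{itemize}
\end{remark}

Assumption (q1) cannot be weakened to rank $K-1$. The next example is the familiar label-switching example for mixtures of regressions.

\begin{example}\label{ex:rank}
Run a chain with a positive nonsingular matrix on the $K-1$ states $[K]\setminus\{2\}$, from the uniform distribution. At each visit to state $1$, relabel the visit as $2$ with probability $1/2$, independently. The result is a chain whose matrix is positive and has rank $K-1$. Take $m=M=1$, unit variances, and mean $k$ in regime $k\ge3$. Give regimes $1$ and $2$ the means $(z_{t-1},-z_{t-1})$ in one model and $(|z_{t-1}|,-|z_{t-1}|)$ in the other. Both satisfy (m1) and (q2), and they have the same $\Gamma_{\z}$ for every $T$.
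\end{example}

The method also covers regime processes that are not homogeneous Markov chains. In part (i) below several states may share a mechanism, which is the usual way to model non-geometric regime durations. The proof is in Appendix~\ref{app:extensions}.

\begin{proposition}[Non-Markov and time-varying switching]\label{prop:ext}
Suppose that two MSMs with lag $M$ and with $K$ and $\tilde K$ regimes give $\z_{1:T}$ the same distribution.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(i)] Let both be homogeneous and satisfy (q1), and let $T\ge(K+\tilde K+1)M+1$. Identify mechanisms that agree a.e. Then for $\nu$-a.e.\ $\y$ the random sequence of mechanisms $(\theta_{s_t})_{t>M}$ has the same conditional law in both models.
\item[(ii)] Let both have time-dependent transition matrices $Q_t,\tilde Q_t$ in place of $Q,\tilde Q$. Suppose that the first satisfies (m1) and (q2), that every $Q_t$ is nonsingular, that $\tilde K\le K$, and that $T\ge2M(\rho(K)+1)+1$. Then $\tilde K=K$ and, after relabelling, $\theta_k=\tilde\theta_k$ a.e.\ for every $k$.
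\end{enumerate}
\end{proposition}

\subsection{The Optimal Sequence Length}

Under (m2), any $T>M$ identifies the family in Eq.~\eqref{eq:family}. Without (m2), longer sequences are necessary. Fix $m\ge1$, and let $T^*(K,M)$ be the least $T$ such that any two nondegenerate MSMs with lag $M$, at most $K$ regimes and the same distribution of $\z_{1:T}$ are equal up to permutation. Put
\[
\Psi(K,M):=M\log_2K+K\min\Big\{1,\frac{M}{\log_2K}\Big\}.
\]

\begin{theorem}[Optimal sequence length]\label{thm:length}
For $K\ge2$ and $M\ge1$, the ratio $T^*(K,M)/\Psi(K,M)$ lies between two positive absolute constants. More precisely:
\begin{enumerate}[leftmargin=2.25em,itemsep=1pt]
\item[(i)] $2M\lfloor\log_2K\rfloor<T^*(K,M)\le T_0(K,M)$.
\item[(ii)] As $K\to\infty$, uniformly in $M$, we have $(1-o(1))\Psi\le T^*\le(2+o(1))\Psi$.
\item[(iii)] If $K\to\infty$ with $M=o(\log K)$ or with $M\ge\log_2K$, then $T^*=(2+o(1))\Psi$. In particular, $T^*=(2+o(1))MK/\log_2K$ for fixed $M$.
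\end{enumerate}
The lower bounds hold even for unit covariances, ReLU network means, a standard Gaussian initial segment, and stationary regime chains with positive transition matrices.
\end{theorem}

\emph{Proof sketch:} Label the regimes by binary strings. Choose means for which a history reveals at most one bit of the label, and for which informative times are at least $M$ apart. Two chains are then made to differ only in the eigenvalue of a parity function, and about $\log_2K$ tests are needed on each side of a transition to detect this. On the remaining regimes the chain acts as a slow shift, in both directions of time. The shift postpones those tests by about $K/\lceil(\log_2K)/M\rceil$ steps on each side. See Appendix~\ref{app:length}.

\subsection{Identifiable Switching Dynamical Systems}

In an SDS the MSM is latent, and one observes $\x_t=f(\z_t)+\bm\varepsilon_t\in\R^n$. The errors are i.i.d.\ and independent of the latent process. Their law is known and its characteristic function is nonzero a.e.; the noiseless case is included.

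\begin{theorem}[Identifiability of SDSs with measurable transitions]\label{thm:sds}
Consider two SDSs whose emissions $f,\tilde f:\R^m\to\R^n$ are continuous, injective and piecewise affine. Let the first prior be nondegenerate with $K\ge2$ regimes, and the second homogeneous with at most $K$ regimes, both with lag $M$. Suppose that they give $\x_{1:T}$ the same distribution, where $T\ge T_0(K,M)$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(i)] We have $\tilde K=K$ and $f=\tilde f\circ a$ for an invertible affine map $a(\z)=A\z+\bm b$. After relabelling, $\tilde Q=Q$ and, for every $k$ and a.e.\ $\h$,
\begin{equation}\label{eq:affine}
\tilde{\bm m}_k(a(\h))=A\bm m_k(\h)+\bm b,\qquad\tilde{\bm\Sigma}_k(a(\h))=A\bm\Sigma_k(\h)A^\top,
\end{equation}
where $a$ acts on each lag separately.
\item[(ii)] The matrix $A$ is a permutation matrix times a diagonal matrix if, in addition,
\begin{enumerate}[leftmargin=2.5em,itemsep=1pt]
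\item[(s1)] the transition covariances of both models are diagonal;
\item[(s2)] for some $k_1,k_2$, the $m$ ratios $\bm\Sigma_{k_1}(\h)_{ii}/\bm\Sigma_{k_2}(\h)_{ii}$ are distinct on a set of $\h$ of positive measure.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:sds}) follows the route of \citet{kivva2022} and \citet{br2026a}, from which (s1) and (s2) are taken. The latter paper allows weakly injective emissions but needs analytic transitions. Here the transition means may be ReLU networks, like the emission.

\subsection{Regime-dependent Causal Graphs}

Let the graph $\mathbf G_k$ contain the edge $z^{(i)}_{t-\tau}\to z^{(j)}_t$ unless the $j$-th coordinate of $\bm m_k$ agrees a.e.\ with a function that does not involve $z^{(i)}_{t-\tau}$. This definition needs no derivatives, and it is unchanged by rescaling or translating single coordinates. Eq.~\eqref{eq:affine} therefore gives the following.

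\begin{corollary}
Under the assumptions of Theorem~\ref{thm:sds}(ii), the graphs $\mathbf G_1,\dots,\mathbf G_K$ of the two models agree up to a permutation of the regimes and one permutation of the nodes, common to all regimes and lags.
\end{corollary}

\section{Conclusions}

Analyticity is not needed to identify multi-lag Gaussian MSMs. Under arbitrary switching it can be weakened to the exact condition (m2$^\circ$). Under nonsingular Markov switching it can be removed, provided that enough consecutive observations are available. Examples~\ref{ex:overlap} and~\ref{ex:rank} show that some restriction on the switching is then necessary, and Theorem~\ref{thm:length} shows that our sequence length has the right order.

The leading constant in Theorem~\ref{thm:length} is known only to lie between $1$ and $2$ when $M$ is smaller than $\log_2K$ but of the same order. We have not treated feedback from the states to the switches. Our results concern the population distribution, and estimation rates remain open.

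\begin{thebibliography}{99}\small

\bibitem[Alexandrovich et~al.(2016)]{ahl2016}
G.~Alexandrovich, H.~Holzmann, and A.~Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika}, 103(2):423--434, 2016.

\bibitem[Allman et~al.(2009)]{allman2009}
E.~S. Allman, C.~Matias, and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{The Annals of Statistics}, 37(6A):3099--3132, 2009.

\bibitem[Balsells-Rodas et~al.(2024)]{br2024}
C.~Balsells-Rodas, Y.~Wang, and Y.~Li. On the identifiability of switching dynamical systems. In \emph{International Conference on Machine Learning}, 2024.

\bibitem[Balsells-Rodas et~al.(2026a)]{br2026a}
C.~Balsells-Rodas, T.~Matsui, P.~A.~M. Mediano, Y.~Wang, and Y.~Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026a.

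\bibitem[Balsells-Rodas et~al.(2026b)]{br2026b}
C.~Balsells-Rodas, Z.~Xiang, X.~Sumba, and Y.~Li. End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315, 2026b.

\bibitem[Ferm\'in et~al.(2017)]{fermin2017}
L.~Ferm\'in, R.~R\'ios, and L.-\'A. Rodr\'iguez. A Robbins--Monro algorithm for non-parametric estimation of NAR process with Markov switching: consistency. \emph{Journal of Time Series Analysis}, 38(6), 2017.

\bibitem[Gassiat et~al.(2016)]{gassiat2016}
\'E.~Gassiat, A.~Cleynen, and S.~Robin. Inference in finite state space non parametric hidden Markov models and applications. \emph{Statistics and Computing}, 26:61--71, 2016.

\bibitem[Hamilton(1989)]{hamilton1989}
J.~D. Hamilton. A new approach to the economic analysis of nonstationary time series and the business cycle. \emph{Econometrica}, 57(2):357--384, 1989.

\bibitem[Higgins and Jochmans(2025)]{higgins2025}
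A.~Higgins and K.~Jochmans. Learning Markov processes with latent variables. \emph{Econometric Theory}, published online, 2025.

\bibitem[Hu and Shum(2012)]{hu2012}
Y.~Hu and M.~Shum. Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics}, 171(1):32--44, 2012.

\bibitem[Huang et~al.(2013)]{huang2013}
M.~Huang, R.~Li, and S.~Wang. Nonparametric mixture of regression models. \emph{Journal of the American Statistical Association}, 108(503):929--941, 2013.

\bibitem[Hulsman et~al.(2026)]{hulsman2026}
R.~Hulsman, C.~Balsells-Rodas, and S.~Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. In \emph{International Conference on Machine Learning}, 2026. arXiv:2606.02231.

\bibitem[Ito et~al.(1992)]{ito1992}
H.~Ito, S.~Amari, and K.~Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. \emph{IEEE Transactions on Information Theory}, 38(2):324--333, 1992.

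\bibitem[Khemakhem et~al.(2020)]{khemakhem2020}
I.~Khemakhem, D.~Kingma, R.~Monti, and A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: a unifying framework. In \emph{International Conference on Artificial Intelligence and Statistics}, 2020.

\bibitem[Kivva et~al.(2022)]{kivva2022}
B.~Kivva, G.~Rajendran, P.~Ravikumar, and B.~Aragam. Identifiability of deep generative models without auxiliary information. In \emph{Advances in Neural Information Processing Systems}, 35, 2022.

\bibitem[Kushilevitz et~al.(1996)]{klrs1996}
E.~Kushilevitz, N.~Linial, Y.~Rabinovich, and M.~Saks. Witness sets for families of binary vectors. \emph{Journal of Combinatorial Theory, Series A}, 73(2):376--380, 1996.

\bibitem[Mirandola and Z\'emor(2015)]{mz2015}
D.~Mirandola and G.~Z\'emor. Critical pairs for the product Singleton bound. \emph{IEEE Transactions on Information Theory}, 61(9):4928--4937, 2015.

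\bibitem[Mityagin(2015)]{mityagin2015}
B.~Mityagin. The zero set of a real analytic function. arXiv:1512.07276, 2015.

\bibitem[Mossel and Roch(2006)]{mossel2006}
E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{The Annals of Applied Probability}, 16(2):583--614, 2006.

\bibitem[Yakowitz and Spragins(1968)]{ys1968}
S.~J. Yakowitz and J.~D. Spragins. On the identifiability of finite mixtures. \emph{The Annals of Mathematical Statistics}, 39(1):209--214, 1968.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:equiv} and Corollary~\ref{cor:exact}}\label{app:equiv}

Applying the Yakowitz--Spragins theorem at a fixed history is an idea from \citet{br2024}. The next lemma does so on an arbitrary set of positive measure, without continuity.

\begin{lemma}\label{lem:products}
Let $E\subset(\R^m)^N$ be a Borel set of positive measure. For $t\in[N]$, let $I_t$ be finite and let $\vartheta_{t,i}:(\R^m)^{t-1}\to\Theta$, $i\in I_t$, be Borel. Suppose that for every $\z\in E$ and every $t$ the values $\vartheta_{t,i}(\z_{1:t-1})$, $i\in I_t$, are distinct. Then the functions
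\[
\prod_{t=1}^N\N\big(\z_t\mid\vartheta_{t,i_t}(\z_{1:t-1})\big),\qquad(i_1,\dots,i_N)\in I_1\times\dots\times I_N,
\]
are linearly independent on $E$.
\end{lemma}

\begin{proof}
For $N=1$ this is Proposition~\ref{prop:gauss}. Let $N>1$, and suppose that the combination with coefficients $\gamma_{i_1\dots i_N}$ vanishes on $E$. Let $E'$ be the set of $\z_{1:N-1}$ over which the section of $E$ has positive measure. By Fubini's theorem, $E'$ is Borel and has positive measure. For $\z_{1:N-1}\in E'$, the last factors are distinct Gaussian densities in $\z_N$. Proposition~\ref{prop:gauss} on the section gives, for each $i_N$,
\[
\sum_{i_1,\dots,i_{N-1}}\gamma_{i_1\dots i_N}\prod_{t<N}\N\big(\z_t\mid\vartheta_{t,i_t}(\z_{1:t-1})\big)=0 .
\]
Every point of $E'$ extends to a point of $E$, so the distinctness hypothesis holds on $E'$. By induction all coefficients vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
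The density in Eq.~\eqref{eq:msm} is the integral of $\prod_t\N(\z_t\mid\vartheta_t)$ against $\Gamma_{\z}(d\vartheta)$. This proves sufficiency.

Conversely, let the distributions agree. Then $\nu=\tilde\nu$, and for $\nu$-a.e.\ $\y$ the conditional densities agree a.e. Fix such a $\y$. Index the mechanisms of both models by the disjoint union $J=[K]\sqcup[\tilde K]$, and let $P(\h)$ be the corresponding partition of $J$. Define a signed measure $\gamma$ on $J^N$ as $c(\cdot\mid\y)$ on $[K]^N$, as $-\tilde c(\cdot\mid\y)$ on $[\tilde K]^N$, and as zero elsewhere.

For a sequence of partitions $(P_t)$, let $E$ be the Borel set of $\z_{M+1:T}$ at which the densities agree and $P(\h_t)=P_t$ for all $t$. For a block $B$, let $\theta_B$ be the mechanism of a fixed member of $B$. On $E$ the values $\theta_B(\h_t)$, $B\in P_t$, are distinct, and
\[
\Gamma_{\z}-\tilde\Gamma_{\z}=\sum_{B_{M+1}\in P_{M+1},\dots,B_T\in P_T}\gamma(B_{M+1}\times\dots\times B_T)\,\delta_{(\theta_{B_t}(\h_t))_t}.
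\]
Equality of the densities says that the same combination of the products $\prod_t\N(\z_t\mid\theta_{B_t}(\h_t))$ vanishes on $E$. If $E$ has positive measure, Lemma~\ref{lem:products} shows that all coefficients are zero, so $\Gamma_{\z}=\tilde\Gamma_{\z}$ on $E$. There are finitely many sets $E$, and they cover almost every $\z_{M+1:T}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The density in Eq.~\eqref{eq:family} is that of an MSM whose initial segment has a positive density $p(\y)$, with $c(\s\mid\y)=\sum_ac(a,\s)p_a(\y)/p(\y)$.

Assume (m2$^\circ$), and take two representations of the same density. Extend $c$ and $\tilde c$ by zero to the unions of their sets of Gaussians and of mechanisms. Let $B$ be a visible box for the union of the mechanisms. On the trajectories that realise its partitions, $B$ is the set of all paths giving one particular point of $\Theta^N$. Theorem~\ref{thm:equiv} therefore gives
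\[
\sum_a\big(c(a,B)-\tilde c(a,B)\big)p_a(\y)=0
\]
on a set of $\y$ of positive measure, where $c(a,B)=\sum_{\s\in B}c(a,\s)$. By Proposition~\ref{prop:gauss}, $c(a,B)=\tilde c(a,B)$ for every $a$. By (m2$^\circ$), $c=\tilde c$. The support of $c$ then determines $\A_0$ and $\B_0$.

If (m2$^\circ$) fails for $\B_0$, choose a nonzero function $\gamma$ on $\B_0^N$ orthogonal to all visible boxes. The boxes of one realised sequence partition $\B_0^N$, so $\gamma$ sums to zero. Take one initial Gaussian, uniform weights $c$, and $\tilde c=c+\epsilon\gamma$ with $\epsilon>0$ small. Almost every trajectory has a realised sequence of partitions, so $\Gamma_{\z}=\tilde\Gamma_{\z}$ a.e. The two distributions agree although $c\ne\tilde c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Sketch of the proof:} Appendix~\ref{app:words} turns Theorem~\ref{thm:equiv} into identities between matrix products. Appendix~\ref{app:span} bounds the length of the products needed to span $\R^K$, and Appendix~\ref{app:conclusion} concludes. Gaining rank from blocks of past and future observations follows \citet{allman2009} and \citet{ahl2016}. The final change of basis is classical for hidden Markov sources; see \citet{ito1992}.

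\subsection{From distributions to words}\label{app:words}

A \emph{test space} on a finite set $S$ is a subspace $\D\subset\R^S$ that contains $\one$ and is spanned by vectors with entries in $\{0,1\}$. It is \emph{separating} if for any two points of $S$ some such vector takes different values on them. Products of vectors are coordinatewise. For a subspace $W$ put $\D W=\spn\{dx:d\in\D,\ x\in W\}$, and let $\D^j$ be the span of all products of $j$ elements of $\D$.

A \emph{word} is a formal product
\[
w=A^{g_0}D_1A^{g_1}\cdots D_rA^{g_r},\qquad r\ge0,\quad g_0,g_r\ge0,\quad g_1,\dots,g_{r-1}\ge M,
\]
in a matrix variable $A$ and \emph{tests} $D_i=\operatorname{diag}(d_i)$ with $d_i\in\D$. Its length is $|w|=\sum_ig_i$, and $w(Q)$ denotes its value at $A=Q$. Prefixes, suffixes and reversals of words are words. For a matrix $A$ and a vector $v$, put $W_i=\spn\{w(A)v:|w|\le i\}$. Directly from the definition,
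\begin{equation}\label{eq:inclusions}
W_0=\D v,\qquad W_i+AW_i\subset W_{i+1},\qquad\D(A^MW_i)\subset W_{i+M}.
\end{equation}

Now take two homogeneous MSMs that give $\z_{1:T}$ the same distribution, and pool their mechanisms on $J=[K]\sqcup[\tilde K]$. Say that a partition $P$ of $J$ \emph{occurs} if $\{\h:P(\h)=P\}$ has positive measure. There are finitely many partitions, so
\begin{equation}\label{eq:ae}
\begin{gathered}
\text{two mechanisms agree a.e.\ if and only if}\\
\text{they share a block in every partition that occurs.}
\end{gathered}
\end{equation}
Let $\D_J$ be the test space spanned by the indicators of the blocks of these partitions. For a word over $\D_J$, we evaluate $w(Q)$ with the tests restricted to $[K]$, and $w(\tilde Q)$ with the tests restricted to $[\tilde K]$. Under (m1) for the first model, the restriction of $\D_J$ to $[K]$ is separating.

\begin{lemma}\label{lem:words}
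For $\nu$-a.e.\ $\y$, every word over $\D_J$ with $|w|\le T-2M-1$ satisfies
\begin{equation}\label{eq:words}
\pi(\y)^\top Q^Mw(Q)\one=\tilde\pi(\y)^\top\tilde Q^Mw(\tilde Q)\one .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\y$ such that $\Gamma_{\z}=\tilde\Gamma_{\z}$ for a.e.\ $\z_{M+1:T}$. By multilinearity we may assume that each $d_i$ is the indicator of a block $B_i$ of a partition $P_i$ that occurs. Put $t_i=2M+1+g_0+\dots+g_{i-1}\le T$. The histories $\h_{t_1},\dots,\h_{t_r}$ consist of disjoint groups of coordinates of $\z_{M+1:T}$. Hence the set on which $P(\h_{t_i})=P_i$ for all $i$ has positive measure, and it contains a trajectory with $\Gamma_{\z}=\tilde\Gamma_{\z}$.

Evaluate these two measures on the event that $\vartheta_{t_i}=\theta_{B_i}(\h_{t_i})$ for all $i$. In each model the result is the probability, given $\y$, that $s_{t_i}\in B_i$ for all $i$. These probabilities are the two sides of Eq.~\eqref{eq:words}.
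\end{proof}

\subsection{Short words span the space}\label{app:span}

The next lemma is a relative of Kneser's theorem for coordinatewise products of codes \citep{mz2015}. We give a direct proof.

\begin{lemma}[Logarithmic growth]\label{lem:growth}
Let $\D$ be a separating test space on $S$, and let $W\subset\R^S$ be a subspace containing a vector with no zero entry. Put $\delta=\dim\D W-\dim W$. Then $\codim W\le2^\delta-1$. Equivalently, $\codim\D W\le\varphi(\codim W)$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. If $|S|=1$, then $\codim W=0$. Otherwise take a nonconstant $d\in\D\cap\{0,1\}^S$, with level sets $S_0$ and $S_1$. Put $V_0=(\one-d)W$ and $V_1=dW$, so that
\[
W\subset V_0\oplus V_1\subset\D W.
\]
The hypotheses hold for $V_i\subset\R^{S_i}$ and the restriction of $\D$. So the codimension $c_i$ of $V_i$ in $\R^{S_i}$ is at most $2^{\delta_i}-1$, where $\delta_i=\dim\D V_i-\dim V_i$. With $a=\dim V_0+\dim V_1-\dim W\ge0$, we have $\codim W=c_0+c_1+a$.

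If $a=0$, then $W=V_0\oplus V_1$ and $\delta=\delta_0+\delta_1$. Hence $\codim W\le2^{\delta_0}+2^{\delta_1}-2\le2^\delta-1$.

Let $a\ge1$. The projection of $\D W$ to $\R^{S_i}$ has image $\D V_i$, and its kernel contains $V_{1-i}$. Therefore $\delta\ge a+\delta_i$ for $i=0,1$. Using $2\le2^a$ and $a\le2^a-1$,
\[
\codim W\le2(2^{\delta-a}-1)+a\le2^a(2^{\delta-a}-1)+2^a-1=2^\delta-1.\qedhere
\]
\end{proof}

The function $\varphi$ is nondecreasing, with $\varphi(0)=0$ and $0\le\varphi(j)<j$ for $j\ge1$. In particular $\rho(K)$ and $T_0(K,M)$ are nondecreasing in $K$.

\begin{lemma}\label{lem:span}
Let $K\ge2$, $L=\lfloor\log_2K\rfloor$, and let $\D$ be a separating test space on $[K]$. Let $A$ be a nonsingular $K\times K$ matrix such that $v$ and $A^Mv$ have no zero entry. Then $W_{i^*}=\R^K$ for
\[
i^*:=\min\{M\rho(K),\ ML+K-2\}-M.
\]
\end{lemma}

\begin{proof}
\emph{First bound.} Lemma~\ref{lem:growth} for the line through $v$ gives $\codim W_0\le\varphi(K-1)$. The space $A^MW_i$ has the same dimension as $W_i$ and contains $A^Mv$. So Lemma~\ref{lem:growth} and Eq.~\eqref{eq:inclusions} give $\codim W_{i+M}\le\varphi(\codim W_i)$. By monotonicity of $\varphi$, we get $W_{M(\rho(K)-1)}=\R^K$.

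\emph{Second bound.} We first show $\D^L=\R^K$ by the halving argument used for witness sets \citep{klrs1996}. Let $x\ne0$. If its support has at least two points, some $d\in\D\cap\{0,1\}^K$ splits it, and multiplying by $d$ or $\one-d$ leaves a nonempty support of at most half the size. After at most $L$ multiplications a single point remains. So $x$ is not orthogonal to $\D^L$, which proves the claim.

We now construct indices $i_1,\dots,i_L$ with $\D^jv\subset W_{i_j}$, starting from $i_1=0$. Given $i_j$, let $i_j'\ge i_j$ be the first index with $W_{i_j'+1}=W_{i_j'}$. By Eq.~\eqref{eq:inclusions} this space is invariant under $A$, so $A^MW_{i_j'}=W_{i_j'}$ by nonsingularity. Then $i_{j+1}:=i_j'+M$ satisfies
\[
W_{i_{j+1}}\supset\D W_{i_j'}\supset\D^{j+1}v.
\]
The dimension rises at every step from $i_j$ to $i_j'$, and $\dim W_0\ge2$. Hence $\sum_{j<L}(i_j'-i_j)\le K-2$, and $i_L\le M(L-1)+K-2$. Finally $W_{i_L}\supset\D^Lv=\R^K$.
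\end{proof}

\subsection{Conclusion}\label{app:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We know that $\nu=\tilde\nu$. Fix $\y$ as in Lemma~\ref{lem:words}, and put $p^\top=\pi(\y)^\top Q^M$. The matrix $Q$ is nonnegative and has no zero column, so by (q2) the vectors $p$ and $(Q^\top)^Mp$ are positive.

Apply Lemma~\ref{lem:span} to $(Q^\top,p)$, reversing the words, and to $(Q,\one)$. We obtain words $\alpha_1,\dots,\alpha_K$ and $\beta_1,\dots,\beta_K$ over $\D_J$, of length at most $i^*$, for which the $K\times K$ matrices
\[
U\text{ with rows }p^\top\alpha_i(Q)Q^M,\qquad V\text{ with columns }Q^M\beta_j(Q)\one
\]
are nonsingular. We may take $\beta_1$ to be the empty word, so that the first column of $V$ is $\one$. Define $\tilde U$ and $\tilde V$ from the same words in the second model.

Let $X$ be the empty word, the word $A$, or a single test. Then $\alpha_iA^MXA^M\beta_j$ is a word of length at most $2i^*+2M+1$, which is at most $T-2M-1$ by Eq.~\eqref{eq:T0}. Lemma~\ref{lem:words} gives
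\begin{equation}\label{eq:UXV}
UV=\tilde U\tilde V,\qquad UQV=\tilde U\tilde Q\tilde V,\qquad UDV=\tilde U\tilde D\tilde V,
\end{equation}
where $D$ and $\tilde D$ are the two restrictions of any test.

The first identity forces $\tilde K\ge K$. So $\tilde K=K$, and $\tilde U,\tilde V$ are nonsingular. Put $S=U^{-1}\tilde U=V\tilde V^{-1}$. Then
\[
S\one=\one,\qquad QS=S\tilde Q,\qquad DS=S\tilde D,
\]
where the first equation is the first column of $S\tilde V=V$. If $S_{kl}\ne0$, the last equation shows that every test takes the same value at $k\in[K]$ and at $l\in[\tilde K]$. By Eq.~\eqref{eq:ae}, $\theta_k=\tilde\theta_l$ a.e. So by (m1) each column of $S$ has at most one nonzero entry. A nonsingular matrix with this property and with $S\one=\one$ is a permutation matrix. After relabelling, $S$ is the identity, $Q=\tilde Q$, $V=\tilde V$, and $\theta_k=\tilde\theta_k$ a.e.

For $\nu$-a.e.\ $\y'$, Lemma~\ref{lem:words} applied to the words $\beta_j$ now gives $(\pi(\y')-\tilde\pi(\y'))^\top V=0$. Hence $\pi=\tilde\pi$ $\nu$-a.e.

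For the last assertion, apply the first to whichever of two nondegenerate models has more regimes, using monotonicity of $T_0$. If both have a single regime, apply Theorem~\ref{thm:equiv} at time $2M+1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ext}}\label{app:extensions}

\begin{proof}
(i) Form the spaces $W_i\subset\R^J$ with $\D_J$, the block diagonal matrix $A=Q\oplus\tilde Q$, and $v=\one$. Put $\sigma=(\pi(\y),-\tilde\pi(\y))$, with $\y$ as in Lemma~\ref{lem:words}. That lemma says that $\sigma^\top A^M$ vanishes on $W_{(|J|-1)M}$.

Counting dimensions gives $j\le|J|-1$ with $W:=W_{jM}=W_{(j+1)M}$. By Eq.~\eqref{eq:inclusions} and nonsingularity, $AW=W$ and $\D_JW\subset W$. By Eq.~\eqref{eq:ae}, the indicator of a class of a.e.\ equal mechanisms is a product of elements of $\D_J$. Hence, for any diagonal indicator matrices $C_1,\dots,C_r$ of such classes, $W$ contains $A^{-M}C_1AC_2\cdots AC_r\one$. It follows that $\sigma^\top C_1AC_2\cdots AC_r\one=0$. This is the difference between the probabilities that the two models assign to the given sequence of classes.

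(ii) Write $\rho=\rho(K)$ and $t_j=2M+1+jM\le T$ for $0\le j\le2\rho$. Let $p$ be the law of $s_{t_0}$ given $\y$, and let $A_j$ be the transition matrix from $t_{j-1}$ to $t_j$. The proof of Lemma~\ref{lem:words} shows that $p^\top D_0A_1D_1\cdots A_{2\rho}D_{2\rho}\one$ is the same in both models, for all tests. Consider
\[
\text{the rows }\ p^\top D_0A_1\cdots D_{\rho-1}A_\rho\qquad\text{and the columns }\ A_{\rho+1}D_{\rho+1}\cdots A_{2\rho}D_{2\rho}\one .
\]
Each family spans $\R^K$, by $\rho$ applications of Lemma~\ref{lem:growth}. Indeed, the $A_j$ are nonsingular, and taking all tests equal to the identity gives a positive vector at each stage. Choose nonsingular $U$ and $V$ from these families. The first and third identities in Eq.~\eqref{eq:UXV} then hold. As above, $\tilde K=K$, and $S$ is nonsingular with one nonzero entry in each column. These entries match the mechanisms of the two models.
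\end{proof}

\section{Proof of Theorem~\ref{thm:length}}\label{app:length}

The bound $T^*\le T_0$ is Theorem~\ref{thm:main}. For the lower bounds we construct pairs of models with the same distribution. Hiding the difference in a parity function is a standard device for latent variable models; see \citet{mossel2006}.

\subsection{Mechanisms that reveal one bit}

Let $\lambda=\lceil\log_2K\rceil$. Take as regimes $K$ distinct strings in $\{0,1\}^\lambda$, among them the cube $C=\{0,1\}^\ell\times\{0\}^{\lambda-\ell}$ for some $\ell\ge1$ chosen below. Let $d_j(k)$ be the $j$-th bit of regime $k$, and put $\D=\spn\{\one,d_1,\dots,d_\lambda\}$. Writing $a_i$ for the first coordinate of $\z_{t-i}$, define
\[
\psi_j(\h_t)=\max\big\{0,\ \min\{a_1-j+1,\ j-a_1,\ -a_2,\dots,-a_M\}\big\},\qquad j\in[\lambda].
\]
Regime $k$ has unit covariance and mean $\big(\sum_jd_j(k)\psi_j(\h_t),0,\dots,0\big)$. These means are ReLU networks and satisfy (m1). The initial segment is standard Gaussian, and $\pi=\one/K$.

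At most one $\psi_j$ is positive at any history. If one is, call the time \emph{informative}. The mean then depends on the regime exactly through $d_j$, while at other times it does not depend on the regime. Informative times $t<t'$ satisfy $t'-t\ge M$, since otherwise the first coordinate of $\z_{t-1}$ would be both positive and negative. So the mass of $\Gamma_{\z}$ at each possible atom is $K^{-1}\one^\top w(Q)\one$, for a word $w$ over $\D$ of length $T-M-1$ that does not depend on $Q$.

For $F\subset[\ell]$, let $\chi_F$ equal $\prod_{j\in F}(-1)^{d_j}$ on $C$ and zero elsewhere. Put $\chi=\chi_{[\ell]}$. Let $X_j\subset\R^K$ be the space of vectors whose restriction to $C$ is a polynomial of degree at most $j$ in the bits. Then
\[
\one\in X_0,\qquad\D X_j\subset X_{j+1},\qquad X_{\ell-1}=\chi^\perp.
\]
Below we choose a matrix $E$ that is invertible on $\one^\perp$ and satisfies $E\one=E^\top\one=0$ and $E\chi=E^\top\chi=\chi$. For small $\epsilon>0$, the matrices
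\begin{equation}\label{eq:pair}
Q=K^{-1}\one\one^\top+\epsilon E,\qquad\tilde Q=Q+\epsilon\,2^{-\ell}\chi\chi^\top
\end{equation}
are positive, doubly stochastic and nonsingular. The second changes the eigenvalue of $\chi$ from $\epsilon$ to $2\epsilon$. Both MSMs are nondegenerate, and they are not equal up to permutation because the traces differ.

\begin{lemma}\label{lem:blind}
Let $\W$ be a set of words closed under reversal and under taking suffixes, such that $w(Q)\one$ and $w(Q^\top)\one$ are orthogonal to $\chi$ for all $w\in\W$. Suppose that whenever a word of length $T-M-1$ is written as $\alpha A\beta$, one of $\alpha,\beta$ belongs to $\W$. Then the two MSMs give $\z_{1:T}$ the same distribution.
\end{lemma}

\begin{proof}
Replacing the factors $Q$ by $\tilde Q$ one at a time gives
\[
\one^\top\big(w(\tilde Q)-w(Q)\big)\one=\epsilon\,2^{-\ell}\sum_{w=\alpha A\beta}\big(\one^\top\alpha(\tilde Q)\chi\big)\big(\chi^\top\beta(Q)\one\big).
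\]
If $\beta\in\W$, the second factor vanishes. If $\alpha\in\W$, let $\alpha'$ be its reversal. The matrices $\tilde Q^\top$ and $Q^\top$ agree on $\chi^\perp$, so induction over the suffixes of $\alpha'$ gives $\alpha'(\tilde Q^\top)\one=\alpha'(Q^\top)\one\in\chi^\perp$. The first factor then vanishes. Hence $\Gamma_{\z}=\tilde\Gamma_{\z}$ for all $\z$, and Theorem~\ref{thm:equiv} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}(i)]
Take $\ell=\lfloor\log_2K\rfloor$, let $E$ be the orthogonal projection onto $\one^\perp$, and let $T=2M\ell$. Then $Q$ is symmetric and preserves every $X_j$. So the set $\W$ of words with at most $\ell-1$ tests satisfies the first hypothesis of Lemma~\ref{lem:blind}. A word of length $T-M-1<(2\ell-1)M$ has at most $2\ell-1$ tests, which gives the second. Thus $T^*>2M\ell$.
\end{proof}

\subsection{Delaying the tests in both directions of time}

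We need to prescribe both $E$ and $E^\top$ on large subspaces. The following elementary extension lemma, of the type of Witt's theorem, allows this.

\begin{lemma}\label{lem:witt}
Let $(\xi_i),(\xi_i'),(\zeta_i),(\zeta_i')$, $i\in[r]$, be four linearly independent families in a Euclidean space $Y$, with $\langle\xi_i,\zeta_j\rangle=\langle\xi_i',\zeta_j'\rangle$ for all $i,j$. Then some invertible linear map $E$ of $Y$ satisfies $E\xi_i=\xi_i'$ and $E^\top\zeta_j'=\zeta_j$.
\end{lemma}

\begin{proof}
The maps $\Phi x=(\langle x,\zeta_j\rangle)_j$ and $\Phi'x=(\langle x,\zeta_j'\rangle)_j$ are onto $\R^r$, and the second requirement reads $\Phi'E=\Phi$. Let $Y_1,Y_1'$ be the spans of the $\xi_i$ and the $\xi_i'$, and define $E:Y_1\to Y_1'$ by $E\xi_i=\xi_i'$. Then $\Phi'E=\Phi$ on $Y_1$. So $\Phi Y_1=\Phi'Y_1'$, and $Y_1\cap\ker\Phi$ and $Y_1'\cap\ker\Phi'$ have equal dimension.

Lift a basis of a complement of $\Phi Y_1$ in $\R^r$ through $\Phi$ and through $\Phi'$, and let $Y_2,Y_2'$ be the spans of the lifts. Let $Y_3$ be a complement of $Y_1\cap\ker\Phi$ in $\ker\Phi$, and define $Y_3'$ likewise. Then $Y=Y_1\oplus Y_2\oplus Y_3=Y_1'\oplus Y_2'\oplus Y_3'$. Extend $E$ by sending lifts to the corresponding lifts, and by any isomorphism $Y_3\to Y_3'$.
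\end{proof}

\begin{proposition}\label{prop:lower}
Let $\lambda\ge5$ and $2\le\ell\le\lambda-2$. Put $q=\lambda+1$ and $b=\lceil\lambda/M\rceil$, and suppose that $\kappa:=K-2^\ell-2q\ge1$. Then
\[
T^*(K,M)>2\lfloor\kappa/b\rfloor+(2\ell-3)M+3.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the regimes.} Let $I$ consist of the string $11\cdots1$ and its $\lambda$ Hamming neighbours, and let $I'$ consist of $0001\cdots1$ and its neighbours. The centres are at distance three, so $I\cap I'=\emptyset$. Both sets avoid $C$, because each of their strings has a one in the last two places. Take as regimes $C\cup I\cup I'$ and any $\kappa$ further strings, whose coordinate vectors we call $e_1,\dots,e_\kappa$.

The space $\D$ has dimension $q$, and restriction maps it bijectively onto $\R^I$ and onto $\R^{I'}$. So for $x\in\R^K$ there is a unique vector $Rx$ supported on $I$ with $x-Rx\perp\D$. Define $R'x$ in the same way for $I'$. The map $R$ is injective on $\D$, and hence maps $\D$ onto the vectors supported on $I$.

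\emph{Step 2: two sequences with a Hankel pairing.} Let $u_1,\dots,u_{q-1}$ be an orthonormal basis of $\D\cap\one^\perp$. Define vectors of four types:
\[
\begin{array}{llll}
\text{(a)}&u_i,&v_i=u_{q-i},&1\le i<q;\\[2pt]
\text{(b)}&u_q=\one-R\one,&v_q=-K^{-1}(\one-R'\one);&\\[2pt]
\text{(c)}&u_{q+i}=Ru_i,&v_{q+i}=R'v_i,&1\le i<q;\\[2pt]
\text{(d)}&u_{2q-1+i}=e_i-Re_i,&v_{2q-1+i}=e_{\kappa+1-i}-R'e_{\kappa+1-i},&1\le i\le\kappa.
\end{array}
\]
Each sequence has $\omega=2q-1+\kappa$ terms, all in $Y:=X_1\cap\one^\perp$. For $0\le j\le\kappa$, let $F_j$ be the span of $e_1,\dots,e_j$ and the vectors supported on $I$. Then
\begin{equation}\label{eq:flags}
\begin{aligned}
\spn\{\one,u_1,\dots,u_{2q-1+j}\}&=\D+F_j,\\
\spn\{\one,u_q,\dots,u_{2q-1+j}\}&=\R\one+F_j .
\end{aligned}
\end{equation}
Restricting to $I'$ shows $\D\cap F_\kappa=\{0\}$. So $\D+F_\kappa$ has dimension $\omega+1$, and the $u_i$ are linearly independent. The same statements hold for the $v_i$, with $I'$ in place of $I$ and the $e_i$ in reverse order.

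We claim that
\begin{equation}\label{eq:hankel}
\langle u_i,v_j\rangle=\begin{cases}1&\text{if }i+j\in\{q,\ 2q,\ 4q+\kappa-1\},\\0&\text{otherwise.}\end{cases}
\end{equation}
We go through the pairs of types.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item For (a,a) the product is the indicator of $i+j=q$. For (a,c) and (c,a) it is the indicator of $i+j=2q$, since $R$ and $R'$ preserve inner products with $\D$.
\item Vectors of types (b) and (d) are orthogonal to $\D$, and hence to type (a).
\item For (b,b) we have $\langle\one-R\one,\one-R'\one\rangle=K-K-K+0=-K$. So the product is $1$, and here $i+j=2q$.
\item A vector $v_j$ of type (c) or (d) is orthogonal to $\one$ and vanishes on $I$, so it is orthogonal to $u_q$. The case of $v_q$ is symmetric.
\item For (c,c), (c,d) and (d,c) the supports are disjoint. For (d,d) the product is the indicator of $i+j=4q+\kappa-1$.
\end{itemize}
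Every pair with sum $q$ has type (a,a), every pair with sum $2q$ has type (a,c), (b,b) or (c,a), and every pair with sum $4q+\kappa-1$ has type (d,d). This proves Eq.~\eqref{eq:hankel}.

\emph{Step 3: the matrix.} By Eq.~\eqref{eq:hankel}, $\langle u_i,v_{j+b}\rangle=\langle u_{i+b},v_j\rangle$ for $i,j\le\omega-b$. Lemma~\ref{lem:witt} gives an invertible map $E$ of $Y$ with
\[
Eu_i=u_{i+b},\qquad E^\top v_i=v_{i+b}\qquad(1\le i\le\omega-b).
\]
We have the orthogonal decomposition $\R^K=\R\one\oplus Y\oplus\spn\{\chi_F:|F|\ge2\}$. Extend $E$ by zero on the first summand and by the identity on the last, and define $Q,\tilde Q$ by Eq.~\eqref{eq:pair}. Both $Q$ and $Q^\top$ preserve $X_j$ for every $j\ge1$.

\emph{Step 4: short words miss $\chi$.} We have $Q\one=\one$ and $Qu_i=\epsilon u_{i+b}$ for $i\le\omega-b$. Since $1+Mb\ge q$, Eq.~\eqref{eq:flags} gives, whenever $j+gb\le\kappa$,
\[
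Q^g(\D+F_j)\subset\D+F_{j+gb},\qquad\text{and}\qquad Q^g(\D+F_j)\subset\R\one+F_{j+gb}\quad\text{if }g\ge M.
\]
Also $\D(\R\one+F_j)\subset\D+F_j$, because $F_j$ is a coordinate subspace. Put $\tau=\lfloor\kappa/b\rfloor$, and read a word of length at most $\tau$ from right to left. Its rightmost test acts on $\one$, and consecutive tests are separated by at least $M$ factors $Q$. Hence $w(Q)\one\in\D+F_\kappa\subset X_1$.

Now let $\W$ be the set of words of length at most $i_0:=\tau+(\ell-2)M$. In such a word, at most $\ell-2$ tests have more than $\tau$ factors $A$ to their right. The other tests lie in a suffix of length at most $\tau$, which produces a vector of $X_1$. Each further test raises the degree by at most one, so $w(Q)\one\in X_{\ell-1}=\chi^\perp$. The same argument with the $v_i$ gives $w(Q^\top)\one\in\chi^\perp$.

If a word of length $2i_0+2$ is written as $\alpha A\beta$, then $\alpha$ or $\beta$ has length at most $i_0$. Lemma~\ref{lem:blind} therefore applies with $T=2i_0+M+3=2\tau+(2\ell-3)M+3$.
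\end{proof}

\subsection{Conclusion}\label{app:asymptotics}

\begin{proof}[Proof of Theorem~\ref{thm:length}(ii) and (iii)]
Let $K\to\infty$ and put $K'=K/(\log_2K)^2$. While its argument is at least $K'$, each iteration of $\varphi$ subtracts at least $\log_2K'$. After that, at most $K'$ iterations remain. Thus $\rho(K)\le(1+o(1))K/\log_2K$, and uniformly in $M$,
\[
T_0(K,M)\le2M+2+2M\log_2K+2\min\{M\rho(K),K\}\le(2+o(1))\Psi(K,M).
\]

For the lower bound, take $\ell=\lambda-\lceil\log_2\lambda\rceil$ in Proposition~\ref{prop:lower}. Then $\ell=(1-o(1))\log_2K$ and $2^\ell<2K/\lambda$, so $\kappa=(1-o(1))K$. Uniformly in $M$,
\[
T^*(K,M)\ge(2-o(1))\Big(M\log_2K+\frac{K}{\lceil\lambda/M\rceil}\Big).
\]
We always have $1/\lceil\lambda/M\rceil\ge\frac12\min\{1,M/\lambda\}$, which gives (ii). If $M\ge\log_2K$ then $\lceil\lambda/M\rceil=1$, and if $M=o(\log K)$ then $\lceil\lambda/M\rceil=(1+o(1))(\log_2K)/M$. This gives (iii).

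For bounded $K$, part (i) shows that $T^*$ is of order $M$, as is $\Psi$. With (ii), this proves the opening assertion of the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:sds}}\label{app:sds}

\begin{proof}
(i) We remove the noise as in \citet{khemakhem2020}. The characteristic function of $\bm\varepsilon_{1:T}$ is nonzero a.e. So the characteristic functions of $(f(\z_t))_{t\le T}$ and $(\tilde f(\tilde\z_t))_{t\le T}$ agree a.e., and by continuity everywhere. These two sequences therefore have the same law.

A continuous injection between Euclidean spaces has a Borel inverse on its image. Conditioning on $(f(\z_1),\dots,f(\z_M))$ is thus the same as conditioning on $\y$, and the conditional law of $f(\z_{M+1})$ is almost surely $f_\#\mu$ for a finite Gaussian mixture $\mu$. The same holds in the second model. Conditional laws are almost surely unique, so $f_\#\mu=\tilde f_\#\tilde\mu$ for some pair of mixtures. Proposition~\ref{prop:kivva} gives $f=\tilde f\circ a$.

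Applying $\tilde f^{-1}$, we find that $(a(\z_t))_{t\le T}$ and $\tilde\z_{1:T}$ have the same law. The first is a nondegenerate MSM with matrix $Q$, whose $k$-th mechanism takes the value $(A\bm m_k(\h)+\bm b,\ A\bm\Sigma_k(\h)A^\top)$ at $a(\h)$. Theorem~\ref{thm:main} now gives the claim.

(ii) Choose $\h$ at which (s2) and Eq.~\eqref{eq:affine} both hold, and put $\Delta=\bm\Sigma_{k_1}(\h)\bm\Sigma_{k_2}(\h)^{-1}$. By (s1),
\[
A\Delta A^{-1}=\tilde{\bm\Sigma}_{k_1}(a(\h))\,\tilde{\bm\Sigma}_{k_2}(a(\h))^{-1}
\]
is diagonal. So each row of $A$ is a left eigenvector of $\Delta$. Since $\Delta$ is diagonal with distinct entries, each row has exactly one nonzero entry. As $A$ is invertible, it is a permutation matrix times a diagonal matrix.
\end{proof}

\end{document}
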